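# A short convergence proof for conditional ε-subgradient methods for convex–concave saddle-point problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Larsson, Patriksson and Strömberg [Eur. J. Oper. Res. 151 (2003) 461] find a saddle-point of a continuous convex–concave function on a product of compact convex sets by taking conditional ε-subgradient steps in one variable and averaging the inexact subproblem solutions in the other. They assume bounded directions, step lengths that are square summable but not summable, and vanishing errors that are summable when weighted by the step lengths. We give a short, self-contained proof of their theorem, under slightly weaker conditions. The limit of the iterates is selected before it is known to be optimal, so that one passage to the limit yields the optimality of both components. Convergence of the iterates then follows from the monotonicity of one scalar sequence. The proof uses no minimax theorem, dual function, subdifferential calculus or lemma on quasi-Fejér sequences.

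*Keywords:* Convex programming; Saddle-point problems; Subgradient optimization; Ergodic convergence

## 1. Introduction

We study the problem of finding a pair

$$
(x^*,y^*)\in X\times Y:\quad L(x^*,y)\le L(x^*,y^*)\le L(x,y^*),\quad \forall (x,y)\in X\times Y. \tag{SP}
$$

Unless otherwise stated, $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ are non-empty, convex and compact, and $L:X\times Y\to\mathbb R$ is continuous, convex in $x$ and concave in $y$. The sets of first and second components of the solutions to (SP) are denoted by $X^*$ and $Y^*$. We will not need to know in advance that they are non-empty.

Associated with (SP) is the convex program

$$
\underset{x\in X}{\text{minimize}}\ f(x),\qquad\text{where } f(x):=\max_{y\in Y}L(x,y). \tag{P}
$$

A pair $(x^*,y^*)\in X\times Y$ solves (SP) if and only if

$$
f(x^*)\le L(x,y^*),\quad \forall x\in X. \tag{1}
$$

Indeed, both conditions say that $L(x^*,y)\le L(x,y^*)$ for all $(x,y)\in X\times Y$. Since $L(x,y^*)\le f(x)$, condition (1) also implies that $x^*$ solves (P).

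**Example 1** (*a bilinear game*). Let $L(x,y)=xy$ and $X=Y=[-1,1]$. Then $f(x)=|x|$, and the only saddle-point is $(0,0)$. For every $x\ne0$, the maximizer of $L(x,\cdot)$ is $\pm1$. Thus the solutions to the subproblem defining $f(x)$ need not approach $Y^*$ as $x$ approaches $X^*$.

Larsson et al. [8] overcome this difficulty by averaging the subproblem solutions generated while (P) is solved by a conditional ε-subgradient method. Their main theorem [8, Theorem 20] states that, under the conditions (7) below, the iterates converge to a point in $X^*$ and the averages approach $Y^*$. Our purpose is to prove this theorem as simply as possible. The estimates involved are classical; what we contribute is an arrangement in which the two components need no separate optimality arguments.

As for notation, $\|\cdot\|$ is the Euclidean norm, $\operatorname{proj}(x,S)$ is the projection of $x$ onto a closed convex set $S$, and $\operatorname{dist}(x,S)$ is the distance from $x$ to $S$. The normal cone to $X$ at $x\in X$ is $N_X(x):=\{\nu\mid \nu^{\mathrm T}(z-x)\le0,\ \forall z\in X\}$.

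Section 2 describes the method and derives the one inequality that we need. Section 3 proves the theorem, compares the proof with earlier ones, and gives two extensions.

## 2. The conditional ε-subgradient method

Let $x^0\in X$. In iteration $t=0,1,\ldots$, the method finds a point $y^t\in Y$ with $L(x^t,y^t)\ge f(x^t)-\varepsilon_t$, where $\varepsilon_t\ge0$. It forms the direction $\gamma^t:=g^t+\nu^t$, where $g^t$ is a subgradient of $L(\cdot,y^t)$ at $x^t$ and $\nu^t\in N_X(x^t)$. With a step length $\alpha_t>0$, it then sets

$$
x^{t+1}:=\operatorname{proj}(x^t-\alpha_t\gamma^t,X). \tag{2}
$$

For $x\in X$ we have $(g^t)^{\mathrm T}(x-x^t)\le L(x,y^t)-L(x^t,y^t)$ and $(\nu^t)^{\mathrm T}(x-x^t)\le0$. Hence

$$
(\gamma^t)^{\mathrm T}(x-x^t)\le L(x,y^t)-f(x^t)+\varepsilon_t,\quad x\in X. \tag{3}
$$

Nothing but (3) will be used about $y^t\in Y$ and $\gamma^t$. The ergodic sequence is defined by

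$$
A_t:=\sum_{s=0}^{t-1}\alpha_s,\qquad \hat y^t:=A_t^{-1}\sum_{s=0}^{t-1}\alpha_sy^s\in Y,\quad t\ge1, \tag{4}
$$

and the error of iteration $t$ is measured by

$$
e_t:=\alpha_t\varepsilon_t+\tfrac12\alpha_t^2\|\gamma^t\|^2 .
$$

**Lemma 2** (the effect of one step). *If* (2) *and* (3) *hold, then for every $x\in X$,*

$$
\alpha_t\,[f(x^t)-L(x,y^t)]\le \tfrac12\|x^t-x\|^2-\tfrac12\|x^{t+1}-x\|^2+e_t. \tag{5}
$$

**Proof.** The projection onto $X$ is non-expansive and fixes $x$, so

$$
\tfrac12\|x^{t+1}-x\|^2\le\tfrac12\|x^t-\alpha_t\gamma^t-x\|^2
=\tfrac12\|x^t-x\|^2+\alpha_t(\gamma^t)^{\mathrm T}(x-x^t)+\tfrac12\alpha_t^2\|\gamma^t\|^2 .
$$

Now insert (3). □

**Remark 3** (*relations*). This is the standard estimate for subgradient methods, in the form used for online gradient descent [15] and for saddle-point problems [9; 12, Lemma 3.1]. It retains the term $L(x,y^t)$. In [8, Proposition 2] that term is replaced by its upper bound $f(x)$, which discards the information about $y^t$.

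## 3. Ergodic convergence to the set of saddle-points

The averaging of subproblem solutions goes back to Shor [14] for linear programs, and was extended to convex programs in [7]. Anstreicher and Wolsey [2] treat the convergence of the iterates together with primal recovery for linear programs, and use the former to prove the latter. Gustavsson et al. [5] allow more general weights. The analysis in [8] also starts from the convergence of the iterates, which is established along the lines of Correa and Lemaréchal [3] (see also Alber et al. [1]). It then follows averaged subgradients, normal elements and projection steps to their limits.

A second line of work sums inequalities such as (5) in order to bound the duality gap at a pair of averages. Examples are the saddle-point estimates of Nedić and Ozdaglar [9] and the accuracy certificates of Nemirovski et al. [10]. The closest to our setting is the analysis of a no-regret algorithm against best responses, used by Freund and Schapire [4] and presented for convex–concave functions by Orabona [11, Section 15.2.1]. Such arguments are known to yield the minimax theorem as well [4,6]. They concern the averages of the points $x^t$, and do not by themselves show that $\{x^t\}$ converges.

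We borrow the summation from this second line of work. We also use the familiar device of adding the tail of a convergent error series to a sequence to make it monotone (cf. [13]).

### 3.1. Main result

We assume that

$$
\sum_{t=0}^\infty\alpha_t=\infty\qquad\text{and}\qquad\sum_{t=0}^\infty e_t<\infty. \tag{6}
$$

This follows at once from the conditions imposed in [8, Theorems 8 and 20], which are

$$
\sum_{t=0}^\infty\alpha_t=\infty,\quad \sum_{t=0}^\infty\alpha_t^2<\infty,\quad \sum_{t=0}^\infty\alpha_t\varepsilon_t<\infty,\quad \varepsilon_t\to0,\quad \{\gamma^t\}\text{ bounded}. \tag{7}
$$

**Theorem 4** (convergence to the set of saddle-points). *Let* (2)–(4) *and* (6) *hold. Then $\{x^t\}$ converges to a point $x^\infty$, and $(x^\infty,\hat y^\infty)$ solves* (SP) *for every accumulation point $\hat y^\infty$ of $\{\hat y^t\}$. In particular, $x^\infty\in X^*$ and*

$$
\operatorname{dist}\big((x^t,\hat y^t),\{x^\infty\}\times Y^*\big)\to0 .
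$$

**Proof.** With $V_t(x):=\tfrac12\|x^t-x\|^2+\sum_{s\ge t}e_s\ge0$, inequality (5) reads

$$
\alpha_t\,[f(x^t)-L(x,y^t)]\le V_t(x)-V_{t+1}(x),\quad x\in X. \tag{8}
$$

Choose a subsequence along which $f(x^t)$ tends to $\ell:=\liminf_{t\to\infty}f(x^t)$ and $x^t$ tends to some $x^\infty\in X$. As a supremum of continuous functions, $f$ is lower semicontinuous, so $f(x^\infty)\le\ell$. Let $\hat y^\infty$ be any accumulation point of the bounded sequence $\{\hat y^t\}$.

By the concavity of $L(x,\cdot)$ and by summing (8),

$$
L(x,\hat y^t)\ \ge\ A_t^{-1}\sum_{s=0}^{t-1}\alpha_sL(x,y^s)\ \ge\ A_t^{-1}\sum_{s=0}^{t-1}\alpha_sf(x^s)-A_t^{-1}V_0(x),\quad x\in X. \tag{9}
$$

Since $A_t\to\infty$, any fixed finite set of terms has vanishing weight, so the lower limit of the right-hand side is at least $\ell$. Hence $L(x,\hat y^\infty)\ge\ell\ge f(x^\infty)$ for all $x\in X$. By (1), the pair $(x^\infty,\hat y^\infty)$ solves (SP), and $x^\infty$ solves (P).

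It follows that $f(x^t)\ge f(x^\infty)\ge L(x^\infty,y^t)$ for all $t$, so $\{V_t(x^\infty)\}$ is non-increasing by (8). It tends to zero along the chosen subsequence, and therefore along the whole sequence. Thus $x^t\to x^\infty$. The last assertion holds because $\{(x^t,\hat y^t)\}$ is bounded and all its accumulation points lie in $\{x^\infty\}\times Y^*$. □

**Remark 5** (*relations*). Lemma 2 and the proof above replace Theorems 8, 13 and 19, Lemmas 12 and 14–16, and Propositions 17 and 18 of [8]. Of the ten auxiliary quantities in [8, (17)–(26)], only $A_t$ and $\hat y^t$ remain.

The shortest alternative that we know of is obtained by combining the two lines of work described above. We have not seen it written out for this theorem, but regard it as known. After Lemma 2, it has four steps.

- (a) Sum (5) to bound the optimality gap of $\hat y^t$ for the dual function $\theta(y):=\min_{x\in X}L(x,y)$.
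- (b) Pass to the limit in $\theta$, and identify its maximizers with $Y^*$ through the minimax equality.
- (c) Sum (5) at a minimizer of $f$ to show that $\ell=\min_X f$, and extract an optimal accumulation point of $\{x^t\}$.
- (d) Use a quasi-Fejér lemma, or a tail estimate, to show that there is no other accumulation point.

In our proof, $L(x,\hat y^t)$ is compared with $\ell$ instead of with the optimal value. The resulting inequality is the saddle-point condition (1) itself, so (a)–(c) become a single step, in which neither $\theta$ nor a previously known minimizer appears. The tail term in $V_t$ reduces (d) to the fact that a monotone sequence has the same limit as its subsequences.

**Example 1** (*continued*). The proof of [8, Theorem 19], as printed, begins with the inequality $L(x,\hat y^\infty)\ge f(x)$, whereas the definition of $f$ gives the reverse one. In the example $\hat y^\infty=0$, and the inequality fails for every $x\neq0$. The statement of that theorem is nevertheless correct, since it is contained in Theorem 4.

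### 3.2. Extensions

Neither of the following results is needed for Theorem 4. The first covers the replacement of compactness by coercivity, which is mentioned without proof in [8, Section 1].

**Corollary 6** (unbounded sets). *Let $X$ and $Y$ be non-empty, convex and closed, and let $f(x):=\sup_{y\in Y}L(x,y)$, with $f(x^t)$ finite for all $t$. Suppose that*

- *(i) $f$ attains its minimum over $X$, and*
- *(ii) $Y$ is bounded, or there is an $\bar x\in X$ such that $L(\bar x,y)\to-\infty$ as $\|y\|\to\infty$ in $Y$.*

*If* (2)–(4) *and* (6) *hold, then so do the conclusions of Theorem* 4.

**Proof.** Compactness was used only to ensure that $\{x^t\}$ and $\{\hat y^t\}$ are bounded; in particular, (8) and (9) remain valid. Let $x^*$ minimize $f$. Then $f(x^t)\ge f(x^*)\ge L(x^*,y^t)$, so $V_t(x^*)\le V_0(x^*)$ by (8), and $\{x^t\}$ is bounded. If $Y$ is unbounded, (9) gives $L(\bar x,\hat y^t)\ge f(x^*)-V_0(\bar x)/\alpha_0$, so $\{\hat y^t\}$ is bounded by (ii). □

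**Remark 7** (*relations*). By lower semicontinuity, (i) holds if $X$ is bounded or if $L(\cdot,\bar y)$ is coercive on $X$ for some $\bar y\in Y$. When $Y$ is a single point, $L$ coincides with $f$, and (3) is the definition of a conditional $\varepsilon_t$-subgradient. Corollary 6 therefore also contains the result on general convex programs in [8, Theorem 8].

In [8, Section 4] it is asked whether the two summability conditions in (7) can be avoided. They can, if convergence of $\{x^t\}$ to a point is replaced by convergence to the set $X^*$. We return to compact $X$ and $Y$.

**Proposition 8** (divergent series step lengths). *Let* (2)–(4) *hold. Suppose that $\sum_t\alpha_t=\infty$, $\alpha_t\to0$, $\varepsilon_t\to0$, and that $\{\gamma^t\}$ is bounded. Then* $\operatorname{dist}((x^t,\hat y^t),X^*\times Y^*)\to0$.

**Proof.** Let $f^*:=\min_Xf$ and $\delta_t:=e_t/\alpha_t$, so that $\delta_t\to0$. Summing (5) and using concavity gives

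$$
L(x,\hat y^t)\ge f^*-A_t^{-1}\Big(\tfrac12\|x^0-x\|^2+\sum_{s=0}^{t-1}\alpha_s\delta_s\Big),\quad x\in X,
$$

and the right-hand side tends to $f^*$. By (1), every accumulation point of $\{\hat y^t\}$ forms a saddle-point with every minimizer of $f$. Hence $\operatorname{dist}(\hat y^t,Y^*)\to0$, and $X^*$ is the solution set of (P).

Let $u_t:=\frac12\operatorname{dist}(x^t,X^*)^2$. With $x=\operatorname{proj}(x^t,X^*)$, inequality (5) yields

$$
u_{t+1}\le u_t-\alpha_t[f(x^t)-f^*-\delta_t].
$$

Fix $\eta>0$. By compactness, there is a $c>0$ such that $u_t\ge\eta$ implies $f(x^t)\ge f^*+2c$. Consider $t$ so large that $\delta_t\le c$ and $\alpha_t\delta_t\le\eta$ from then on. If $u_t\ge\eta$, then $u_{t+1}\le u_t-c\alpha_t$; if $u_t<\eta$, then $u_{t+1}<2\eta$. Since $\sum_t\alpha_t=\infty$, the second case must occur, and thereafter $u_t<2\eta$ by induction. As $\eta$ was arbitrary, $u_t\to0$. □

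**Remark 9** (*relations*). The first half of this proof is the usual regret argument, and the second is a condensed form of the proof of [8, Theorem 3]. We claim no new idea in either.

## 4. Further research

Theorem 4 allows the step lengths to depend on the iterates. It therefore covers scaled directions whenever the effective step lengths satisfy (6) and are used as the weights in (4). The telescoping in (9) does rely on this choice of weights. It would be of interest to find an equally short argument for the more general weights of [5], with inexact subproblem solutions and a general convex–concave function.

## References

[1] Ya.I. Alber, A.N. Iusem, M.V. Solodov, On the projected subgradient method for nonsmooth convex optimization in a Hilbert space, Mathematical Programming 81 (1998) 23–35.

[2] K.M. Anstreicher, L.A. Wolsey, Two "well-known" properties of subgradient optimization, Mathematical Programming 120 (2009) 213–220.

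[3] R. Correa, C. Lemaréchal, Convergence of some algorithms for convex minimization, Mathematical Programming 62 (1993) 261–275.

[4] Y. Freund, R.E. Schapire, Adaptive game playing using multiplicative weights, Games and Economic Behavior 29 (1999) 79–103.

[5] E. Gustavsson, M. Patriksson, A.-B. Strömberg, Primal convergence from dual subgradient methods for convex optimization, Mathematical Programming 150 (2015) 365–390.

[6] E. Hazan, Approximate convex optimization by online game playing, arXiv:cs/0610119, 2006.

[7] T. Larsson, M. Patriksson, A.-B. Strömberg, Ergodic, primal convergence in dual subgradient schemes for convex programming, Mathematical Programming 86 (1999) 283–312.

[8] T. Larsson, M. Patriksson, A.-B. Strömberg, On the convergence of conditional ε-subgradient methods for convex programs and convex–concave saddle-point problems, European Journal of Operational Research 151 (2003) 461–473.

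[9] A. Nedić, A. Ozdaglar, Subgradient methods for saddle-point problems, Journal of Optimization Theory and Applications 142 (2009) 205–228.

[10] A. Nemirovski, S. Onn, U.G. Rothblum, Accuracy certificates for computational problems with convex structure, Mathematics of Operations Research 35 (2010) 52–78.

[11] F. Orabona, Online Learning: A Modern Introduction Using Convex Optimization, arXiv:1912.13213.

[12] H. Ouyang, Alternating subgradient methods for convex-concave saddle-point problems, arXiv:2305.15653, 2023.

[13] H. Robbins, D. Siegmund, A convergence theorem for non negative almost supermartingales and some applications, in: J.S. Rustagi (Ed.), Optimizing Methods in Statistics, Academic Press, New York, 1971, pp. 233–257.

[14] N.Z. Shor, Minimization Methods for Non-Differentiable Functions, Springer-Verlag, Berlin, 1985.

[15] M. Zinkevich, Online convex programming and generalized infinitesimal gradient ascent, in: Proceedings of the 20th International Conference on Machine Learning, 2003, pp. 928–936.
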